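\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\bS}{\mathbf{S}}

\title{On Random Schedules and Negative Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the schedule of a league is fixed and its games are independent, the scores are negatively associated whatever the strengths of the players. When the schedule is drawn at random, the scores of unequal players can be positively correlated. We study games without ties, under a schedule drawn uniformly from those in which every player meets $d$ different opponents or, more generally, a number of opponents from each of several pots that is prescribed by the player's own pot. We assume that any two players in a pot are comparable in strength, as they are in the Bradley--Terry and Thurstone models. We prove that the scores of all the other players then decrease stochastically, as a vector, in the score of any one player. In particular, the scores are negatively orthant dependent. Comparability is necessary if this is to hold for every choice of pots, and negative association can fail for every $d$. As applications, we characterize when a given player wins with probability tending to one and, for win probabilities bounded away from 0 and 1, we obtain a Poisson approximation for high scores that is uniform in the numbers of players and games.
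\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Tournaments with a random schedule}
A round-robin tournament among many players takes too many games, and a common alternative is to let each player meet only $d$ opponents, chosen by a draw. The vector of scores $\bS=(S_1,\ldots,S_n)$ then has two sources of randomness, the draw and the games. The games make the scores negatively dependent. The draw can act in the opposite direction: two dominant players both suffer when they are drawn against each other, and both benefit when they are not. We show that, for transitive strengths, the combined effect is negative dependence between each score and all the others. This holds exactly, for every feasible $n$ and $d$.

\subsection{Three notions of negative dependence}
The words increasing and decreasing are used in the weak sense. We write $\bS_{-i}$ for $\bS$ without its $i$th coordinate. All score vectors in this paper take finitely many values.

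\begin{definition}[\cite{JP}]
The vector $\bS$ is \textit{negatively orthant dependent} (NOD) if, for all real $s_1,\ldots,s_n$,
\[
P(S_i\le s_i \text{ for all } i)\le\prod_{i=1}^n P(S_i\le s_i),\qquad
P(S_i> s_i \text{ for all } i)\le\prod_{i=1}^n P(S_i> s_i).
\]
\end{definition}

\begin{definition}[\cite{JP}]
The vector $\bS$ is \textit{negatively associated} (NA) if $\Cov(f(\bS),g(\bS))\le0$ for all increasing $f$ and $g$ that depend on disjoint sets of coordinates.
\end{definition}

\begin{definition}[\cite{BSS}]
The vector $\bS$ is \textit{negatively dependent through stochastic ordering} (NDS) if, for every $i$ and every increasing $g$, the function $s\mapsto E[g(\bS_{-i})\mid S_i=s]$ is decreasing on the support of $S_i$.
\end{definition}

Each of NA and NDS implies NOD, and neither implies the other; see \cite{SZH} for an overview.

\subsection{Motivation}

\subsubsection{Fixed schedules}
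Huber \cite{Huber} used the lower orthant inequality to show that, in a large round robin, a single superior player finishes ahead of a field of equal players with high probability. Malinovsky and Moon \cite{MM} extended the inequality to integer rewards. Ross \cite{Ross} obtained NDS for log-concave rewards and used it to bound a team's chance of finishing first. Malinovsky \cite{M22,M26} derived Poisson approximations for the extreme scores of equally strong players, allowing ties. The winner of a complete round robin with random Bradley--Terry strengths was studied in \cite{CDL}. Malinovsky and Rinott \cite{MR} showed that the scores are NA for any fixed schedule of independent constant-sum games, with no condition on the strengths.

\subsubsection{Random draws}
Much less is known when there is a draw. For a knockout tournament of equal players, NA under a random draw was proved in \cite{MR}. Su, Zou and Hu \cite{SZH} added negative regression and tail dependence. They also proved NA for equal players under a fixed draw, correcting an example in \cite{MR}. The results for a random draw rest on the fact that $\bS$ is a uniform permutation of a constant vector, which is lost for unequal players. Indeed, \cite{MR} gives four players with nontransitive strengths for whom the results of the first round already violate NOD.

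The closest positive result for unequal players that we know is due to Br\"and\'en, Haglund, Visontai and Wagner \cite[Theorem 3.4]{BHVW}. In our language it concerns two teams whose members are paired at random for one game each, with the stronger player always winning. They show that the generating polynomial of the winners is stable, which gives NA by \cite{BBL}.

Conditioning on the schedule does not reduce the problem to \cite{MR}, because mixtures do not preserve negative dependence. Nor can we add up independent rounds, since a ban on repeated meetings makes the rounds dependent.

\subsection{Schedules drawn from pots}\label{sec:model}
The players $1,\ldots,n$ are partitioned into \textit{pots} $V_1,\ldots,V_r$, and nonnegative integers $d_{ab}$, $1\le a,b\le r$, are given. A \textit{schedule} is a simple graph on the players in which, for all $a$ and $b$, every player of $V_a$ has exactly $d_{ab}$ neighbours in $V_b$. We assume that a schedule exists, and we draw $G$ uniformly from the set of all schedules.

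Each edge of $G$ is a game. Given $G$, the games are independent, and $i$ beats $j$ with probability $p_{ij}$, where $p_{ij}+p_{ji}=1$. The score $S_i$ is the number of wins of player $i$. We call this the \textit{pot model}. It has the following special cases.

\subsubsection{An incomplete round robin}
With one pot, $G$ is a uniform random $d$-regular graph. The case $d=n-1$ is the round robin of \cite{Huber}, and the case $d=1$ is the first round of a knockout tournament with a random draw. See \cite{WS} for draws of incomplete round robins in practice.

\subsubsection{Seeded draws and team matches}
With two pots and $d_{11}=d_{22}=0$, seeded players meet unseeded ones, or the members of one team meet those of another. Four pots of nine with all $d_{ab}=2$ give the league phase of the UEFA Champions League, without its rules on venues and national associations.

\subsubsection{A fixed schedule}
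If every pot has one member, then $G$ is an arbitrary prescribed graph.

\subsection{Comparable players}
\begin{definition}\label{def:comp}
For $k\ne l$, write $l\succeq k$ if $p_{lj}\ge p_{kj}$ for all $j\notin\{k,l\}$. Players $k$ and $l$ are \textit{comparable} if $l\succeq k$ or $k\succeq l$.
\end{definition}

This is a weak form of the independence condition of Tversky and Russo \cite{TR}. All pairs are comparable under strong stochastic transitivity. In particular, they are comparable whenever $p_{ij}=F(\theta_i-\theta_j)$ with $F$ increasing. The logistic $F$ gives the Bradley--Terry model $p_{ij}=v_i/(v_i+v_j)$ of \cite{BT}, and the normal $F$ gives the Thurstone model.

Our main result, Theorem \ref{th:main} in Section \ref{sec:main}, is that the scores in the pot model are NDS if any two players in the same pot are comparable. Proposition \ref{prop:converse} is a converse. In Section \ref{sec:counter} we show that NA can fail under the same assumptions, and that even NOD can fail for arbitrary degree sequences, for games with ties, and for the total scores of a knockout tournament. Section \ref{sec:extreme} applies Theorem \ref{th:main} to the winner and to the highest scores.

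\section{Negative dependence and random schedules}\label{sec:main}

\begin{theorem}\label{th:main}
In the pot model, suppose that any two players in the same pot are comparable. Then $\bS$ is NDS.
\end{theorem}

The proof has two main steps. First we show that all the other players benefit when a win of player $i$ is replaced by a loss to an opponent from the same pot who is at least as strong. Then we show that this local statement controls the effect of conditioning on $S_i$.

As in \cite{Ross}, we use the discrete form of \textit{Efron's theorem} \cite{Efron}: if $Y_1,\ldots,Y_r$ are independent integer-valued variables with log-concave probability functions and $\phi$ is increasing, then $E[\phi(Y_1,\ldots,Y_r)\mid \sum_bY_b=s]$ is increasing in $s$. Here log-concavity includes the requirement that the support be an interval. We also use Strassen's theorem that stochastically ordered random vectors can be coupled so as to be ordered coordinatewise.

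We begin with the games of one player against one pot. Let $U$ be a finite set, let $0\le d\le|U|$, and let $p_k=1-q_k\in[0,1]$ for $k\in U$. A \textit{record} is a pair $(W,L)$ of disjoint subsets of $U$ with $|W|+|L|=d$. It lists the opponents in the games won and in the games lost. The \textit{random record} takes the value $(W,L)$ with probability
\begin{equation}\label{eq:record}
\binom{|U|}{d}^{-1}w(W,L),\qquad\text{where}\quad w(W,L)=\prod_{k\in W}p_k\prod_{l\in L}q_l .
\end{equation}
We abbreviate $W\cup\{k\}$ to $W+k$.

\begin{lemma}\label{le:pb}
For the random record, $|W|$ is distributed as a sum of $d$ independent indicators. In particular, its probability function is log-concave.
\end{lemma}

\begin{proof}
We may assume $d\ge1$. The generating function $Ez^{|W|}$ is a positive multiple of the derivative of order $|U|-d$ of $t\mapsto\prod_{k\in U}(t+q_k+p_kz)$ at $t=0$. The zeros of this product lie on the segment joining $-1$ and $-z$. By the Gauss--Lucas theorem, so do the zeros of that derivative. If $z$ is not real, the segment misses $0$, so $Ez^{|W|}\neq0$. Thus the generating function has only real zeros. It has nonnegative coefficients and degree at most $d$, so it is a product of $d$ generating functions of indicators, some possibly constant.
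\end{proof}

Return to the pot model. Fix a player $i\in V_a$ and an increasing function $g$ of $\bS_{-i}$. Call a pair $(W,L)$ of disjoint sets of players other than $i$ \textit{admissible} if $|(W\cup L)\cap V_b|=d_{ab}$ for every $b$. The law of $G$ is invariant under permutations within pots, so every admissible $W\cup L$ is equally likely to be the set of opponents of $i$.

For admissible $(W,L)$, let $\Gamma(W,L)$ be the expectation of $g(\bS_{-i})$ in the following experiment. The schedule is uniform among those in which $i$ meets $W\cup L$; player $i$ beats the players of $W$ and loses to those of $L$; the other games are played as usual. This defines $\Gamma$ even when the prescribed results have probability zero.

The next lemma uses an edge switching, a standard device for regular graphs; see, for example, \cite{MW}.

\begin{lemma}\label{le:switch}
Let $k,l\notin W\cup L\cup\{i\}$ belong to the same pot, and let $(W+k,L)$ be admissible. If $k=l$ or $l\succeq k$, then
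\[
\Gamma(W+k,L)\le\Gamma(W,L+l).
\]
\end{lemma}

\begin{proof}
If $k=l$, the only change in $\bS_{-i}$ is one more win for $k$. Let $k\ne l$, and let $\mathcal G_k$ and $\mathcal G_l$ be the sets of schedules in which the opponents of $i$ are $(W\cup L)+k$ and $(W\cup L)+l$, respectively. For a schedule $H$, let $J_l(H)$ be the set of players in $V_a\setminus\{i,k,l\}$ who meet $l$ but not $k$. Define $J_k(H)$ symmetrically.

Players $k$ and $l$ have the same number of opponents in $V_a$, and a game between them contributes equally to the two numbers. In $H\in\mathcal G_k$, player $i$ meets $k$ but not $l$. Hence
\[
t:=|J_l(H)|=|J_k(H)|+1\ge1 .
\]
For $j\in J_l(H)$, replace the games $\{i,k\}$ and $\{j,l\}$ by $\{i,l\}$ and $\{j,k\}$. Since $i,j$ share a pot and so do $k,l$, the result is a schedule $H'\in\mathcal G_l$. It satisfies $|J_k(H')|=t$.

Conversely, every $H'\in\mathcal G_l$ arises in this way from exactly $|J_k(H')|\ge1$ schedules $H$, each with $|J_l(H)|=|J_k(H')|$. Thus, if $H$ is uniform on $\mathcal G_k$ and $j$ is uniform on $J_l(H)$, every $H'\in\mathcal G_l$ has probability $1/|\mathcal G_k|$. So $H'$ is uniform on $\mathcal G_l$.

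Give the games common to $H$ and $H'$ the same results. Since $p_{jk}\ge p_{jl}$, we can arrange that $j$ beats $k$ in $H'$ whenever $j$ beats $l$ in $H$, so the score of $j$ does not fall. Player $l$ exchanges the game against $j$ for a sure win against $i$. Player $k$ exchanges a sure loss against $i$ for a game against $j$. Therefore no coordinate of $\bS_{-i}$ falls.
\end{proof}

Lemma \ref{le:switch} gives no comparison when the new opponent is the weaker one. The following lemma deals with such changes by pairing them with changes in the favourable direction.

\begin{lemma}\label{le:two}
Let $\Gamma$ be a real function on the records of size $d$ in $U$. Suppose that, for all disjoint $W,L\subseteq U$ with $|W|+|L|=d-1$:
\begin{itemize}
\item[\rm(i)] $\Gamma(W+k,L)\le\Gamma(W,L+k)$ for every $k\notin W\cup L$;
\item[\rm(ii)] any two distinct elements outside $W\cup L$ can be named $k$ and $l$ so that $p_k\ge p_l$ and $\Gamma(W+k,L)\le\Gamma(W,L+l)$.
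\end{itemize}
Then, for the random record, $E[\Gamma(W,L)\mid |W|=s]$ is decreasing in $s$.
\end{lemma}

\begin{proof}
Let $\Omega_s$ be the set of records with $|W|=s$. The support of $|W|$ is an interval by Lemma \ref{le:pb}, so it suffices to prove that
\[
\Delta:=\sum_{\sigma\in\Omega_{s+1}}\ \sum_{\sigma'\in\Omega_s}w(\sigma)w(\sigma')\,[\Gamma(\sigma')-\Gamma(\sigma)]\ge0 .
\]

\textit{Step 1: grouping the pairs.} For $\sigma=(W,L)$ and $\sigma'=(W',L')$, consider the elements that appear in just one of the two records. Let $A$ consist of those in $W\cup W'$, and $B$ of those in $L\cup L'$. Set
\[
C=(W\cap L')\cup(L\cap W'),\qquad D_1=W\cap W',\qquad D_0=L\cap L',
\]
and call $T=(A,B,C,D_1,D_0)$ the \textit{type} of the pair. The product $w(\sigma)w(\sigma')$ depends only on the type. It equals
\[
w(T)=\prod_{k\in A}p_k\prod_{k\in B}q_k\prod_{k\in C}p_kq_k\prod_{k\in D_1}p_k^2\prod_{k\in D_0}q_k^2 .
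\]
The two records have equal size and $|W|=|W'|+1$. Hence $|A|+|B|=2h$ and $|A|+|C|=2m+1$ for some integers $h$ and $m$. Let $R_j(T)$ be the set of records
\[
\bigl(D_1\cup A_1\cup C_1,\ D_0\cup B_1\cup(C\setminus C_1)\bigr),
\]
where $A_1\subseteq A$, $B_1\subseteq B$ and $C_1\subseteq C$ satisfy $|A_1|+|B_1|=h$ and $|A_1|+|C_1|=j$. Replacing $A_1,B_1,C_1$ by their complements in $A,B,C$ is a bijection from $R_{m+1}(T)$ to $R_m(T)$. The pairs of type $T$ are exactly the pairs matched by this bijection. Summing over the types that occur, we get
\begin{equation}\label{eq:delta}
\Delta=\sum_Tw(T)\Bigl[\sum_{\sigma\in R_m(T)}\Gamma(\sigma)-\sum_{\sigma\in R_{m+1}(T)}\Gamma(\sigma)\Bigr].
\end{equation}

\textit{Step 2: a coupling within a type.} For a uniform element of $R_j(T)$, the pair $(u,c)=(|A_1|,|C_1|)$ is distributed as two independent variables with weights
\[
\binom{|A|}{u}\binom{|B|}{h-u}\qquad\text{and}\qquad\binom{|C|}{c},
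\]
conditioned on $u+c=j$. Both sequences are log-concave. By the theorems of Efron and Strassen, the laws for $j=m+1$ and $j=m$ can be coupled so that $(u,c)$ becomes either $(u-1,c)$ or $(u,c-1)$. Let $\eta(u)$ be the conditional probability of the first alternative. We choose the coupling to depend on $T$ only through $|A|$, $|B|$ and $|C|$.

Given a record in $R_{m+1}(T)$, make one of two moves. With probability $\eta(u)$, make an \textit{exchange}: remove a uniform element $k$ from $A_1$, and add to $B_1$ an independent uniform element $l$ of $B\setminus B_1$. Otherwise make a \textit{reversal}: remove a uniform element from $C_1$.

If the initial record is uniform on $R_{m+1}(T)$, the new record is uniform on $R_m(T)$. Indeed, the three subsets have the right joint law of sizes, and their joint law is invariant under permutations of each of $A$, $B$ and $C$. Since $|R_m(T)|=|R_{m+1}(T)|$, the bracket in \eqref{eq:delta} is the sum over $\sigma\in R_{m+1}(T)$ of the expected change of $\Gamma$ in one move from $\sigma$.

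\textit{Step 3: pairing the exchanges.} Reversals contribute nonnegative terms by (i). An exchange takes a record $(W_0+k,L_0)$ to $(W_0,L_0+l)$, and it contributes to $\Delta$ the term
\begin{equation}\label{eq:term}
\frac{w(T)\,\eta(|A_1|)}{|A_1|\,|B\setminus B_1|}\,\bigl[\Gamma(W_0,L_0+l)-\Gamma(W_0+k,L_0)\bigr].
\end{equation}
These terms are indexed by $(T,A_1,B_1,C_1,k,l)$. Transposing the elements $k$ and $l$ throughout is an involution of the index set without fixed points. It preserves $W_0$, $L_0$ and the sizes of all the sets, and hence $\eta$. It changes $w(T)$ only by replacing the factor $p_kq_l$ with $p_lq_k$.

Name the two elements as in (ii). Since $p_kq_l-p_lq_k=p_k-p_l$, the sum of \eqref{eq:term} and its partner is a nonnegative multiple of
\begin{align*}
&p_kq_l\bigl[\Gamma(W_0,L_0+l)-\Gamma(W_0+k,L_0)\bigr]+p_lq_k\bigl[\Gamma(W_0,L_0+k)-\Gamma(W_0+l,L_0)\bigr]\\
&\qquad=(p_k-p_l)\bigl[\Gamma(W_0,L_0+l)-\Gamma(W_0+k,L_0)\bigr]\\
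&\qquad\qquad+p_lq_k\sum_{j\in\{k,l\}}\bigl[\Gamma(W_0,L_0+j)-\Gamma(W_0+j,L_0)\bigr].
\end{align*}
The first term on the right is nonnegative by (ii), and the second by (i). Thus $\Delta\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $(W_b,L_b)$ be the record of player $i\in V_a$ against the pot $V_b$, and let $Y_b=|W_b|$. All admissible sets of opponents are equally likely. Therefore these $r$ records are independent, and the $b$th has the law \eqref{eq:record} with $U=V_b\setminus\{i\}$, $d=d_{ab}$ and $p_k=p_{ik}$. Given all the records, the conditional expectation of $g(\bS_{-i})$ is $\Gamma(\bigcup_bW_b,\bigcup_bL_b)$.

Fix all the records but the $b$th. By Lemma \ref{le:switch} and comparability, $\Gamma$ as a function of the $b$th record satisfies (i) and (ii) of Lemma \ref{le:two}; note that $l\succeq k$ implies $p_{ik}\ge p_{il}$. Apply that lemma and average over the other records, given their numbers of wins. This shows that
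\[
E[g(\bS_{-i})\mid Y_1=y_1,\ldots,Y_r=y_r]
\]
is decreasing in each $y_b$. The variables $Y_b$ are independent, they are log-concave by Lemma \ref{le:pb}, and their sum is $S_i$. Efron's theorem completes the proof.
\end{proof}

The total score is constant, so Theorem \ref{th:main} has a concrete meaning. The score vectors conditioned on $S_i=s+1$ and on $S_i=s$ can be coupled so that they differ only by the transfer of one win from player $i$ to one other player.

\begin{corollary}\label{cor:nod}
Under the assumptions of Theorem \ref{th:main}, $\bS$ is NOD, and
\begin{equation}\label{eq:cov}
\Cov\bigl(f(S_i),g(\bS_{-i})\bigr)\le0
\end{equation}
for every $i$ and all increasing $f$ and $g$.
\end{corollary}

\begin{proof}
After conditioning on $S_i$, the left side of \eqref{eq:cov} is the covariance of an increasing and a decreasing function of $S_i$, so it is nonpositive. The inequality also holds when $f$ and $g$ are both decreasing. Applying it to indicators, we can split off one coordinate at a time from either orthant probability.
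\end{proof}

\begin{corollary}\label{cor:phases}
Suppose that a tournament consists of independent phases, each satisfying the assumptions of Theorem \ref{th:main} with its own pots and win probabilities. Then the total scores are NDS.
\end{corollary}

\begin{proof}
Condition on the scores of player $i$ in the separate phases. The phases remain independent, so by Theorem \ref{th:main} the conditional expectation of $g(\bS_{-i})$ is decreasing in each of these scores. They are independent and, by Lemma \ref{le:pb}, log-concave. Apply Efron's theorem.
\end{proof}

With singleton pots, Corollary \ref{cor:phases} recovers NDS for the binomial model of \cite{Ross}. The next result shows that comparability is the exact condition on the strengths if the organizer is free to choose the pots.

\begin{proposition}\label{prop:converse}
For given win probabilities $(p_{ij})$, the following are equivalent.
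\begin{itemize}
\item[\rm(a)] Every two players are comparable.
\item[\rm(b)] The scores are NDS in every pot model on these players.
\item[\rm(c)] $\Cov(S_i,S_j)\le0$ for all $i\ne j$ in every pot model on these players.
\end{itemize}
\end{proposition}

\begin{proof}
Theorem \ref{th:main} gives (a)$\Rightarrow$(b), and the proof of \eqref{eq:cov} gives (b)$\Rightarrow$(c). If $k$ and $l$ are not comparable, there are two further players $i$ and $j$ with $p_{ik}>p_{il}$ and $p_{jk}<p_{jl}$. Take $\{i,j\}$ and $\{k,l\}$ as pots, let each of these four players meet one member of the other pot, and schedule no other games. Then
\[
\Cov(S_i,S_j)=-\tfrac14(p_{ik}-p_{il})(p_{jk}-p_{jl})>0 .\qedhere
\]
\end{proof}

\section{Counterexamples}\label{sec:counter}

\subsection{Counterexamples to negative association}
In \eqref{eq:cov}, the single score $S_i$ cannot be replaced by the scores of a group. This separates random schedules from the fixed schedules of \cite{MR}.

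\begin{proposition}\label{prop:notNA}
For every $d\ge1$ there is a model with one pot, $d$ games per player and all players comparable, in which $\bS$ is not NA. For $d=1$ it can be taken to be a Thurstone model, and for $d\ge2$ a Bradley--Terry model.
\end{proposition}

\begin{proof}
Let $d=1$. Take six players with $p_{ij}=\Phi(\theta_i-\theta_j)$, where $\Phi$ is the standard normal distribution function and $(\theta_1,\ldots,\theta_6)=(t,t,0,0,-t,-t)$. Put $\alpha=\Phi(-t)$ and $\gamma=\Phi(-2t)$, so that $\gamma=o(\alpha^2)$ as $t\to\infty$. Consider the events
\[
A=\{S_5=S_6=1\},\qquad B=\{S_1=S_2=0\}.
\]
Each has probability at least $\alpha^2/15$. On $A\cap B$, neither $\{1,2\}$ nor $\{5,6\}$ is a game. So either the bottom players beat both top players, or one bottom player beats a top player and the other two games are also upsets. Thus $P(A\cap B)\le\gamma^2+\gamma\alpha^2=o(\alpha^4)$. For large $t$ we get $P(A\cap B)<P(A)P(B)$, so the increasing events $A$ and $B^c$ are positively correlated.

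Now let $d\ge2$ and $n=2d+4$, and suppose first that the player with the smaller index always wins. Let $V^+$ be the set of the $d+1$ strongest players and $V^-$ the set of the $d+1$ weakest, and put
\[
A=\Bigl\{\sum_{j\in V^-}S_j\ge\tbinom{d+1}{2}\Bigr\},\qquad
B=\Bigl\{\sum_{j\in V^+}S_j\le\tbinom{d+1}{2}\Bigr\}.
\]
Players of $V^-$ win only inside $V^-$, and players of $V^+$ lose only inside $V^+$. Hence $A$ says that $V^-$ is a clique of $G$, and $B$ says that $V^+$ is a clique. Each event has positive probability, since the other $d+3$ players can be scheduled by the complement of a cycle. If both events occurred, the two middle players could meet only each other, which is impossible for $d\ge2$. Again $P(A\cap B)<P(A)P(B)$. By continuity, this strict inequality persists for Bradley--Terry strengths $v_j=M^{-j}$ with $M$ large.
\end{proof}

\subsection{Counterexamples outside the pot model}
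In each of the following examples the strengths are transitive, and NOD fails.

\medskip\noindent\textbf{Arbitrary numbers of games.}
Draw the schedule uniformly from the simple graphs on five players with degrees $(2,1,3,2,2)$. Let player 1 always beat players 3, 4 and 5, and let all other games be fair. Then $i\succeq j$ whenever $i<j$. If $S_1<2$, player 1 has met player 2. Player 3 must then meet 1, 4 and 5, so $S_3<3$. Hence $S_3=3$ implies $S_1=2$. The schedules $\{12,13,34,35,45\}$ and $\{23,34,35,14,15\}$ show that $S_1<2$ and $S_3=3$ each have positive probability. Therefore $P(S_1>1,S_3>2)>P(S_1>1)P(S_3>2)$.

\medskip\noindent\textbf{Ties.}
Pair four players at random. Suppose that players 1 and 2 always beat players 3 and 4, and always tie with each other for half a point each. Then $S_1=S_2$, and this variable is not constant.

\medskip\noindent\textbf{Total scores in a knockout tournament.}
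Theorem \ref{th:main} covers the first round of a knockout tournament with a random draw, but it does not extend to the total numbers of wins. Take Bradley--Terry strengths $(2,1,1,\varepsilon)$, which were used in \cite{ACKPR} for a related purpose, and let $\varepsilon\to0$. Given that player 4 wins in the first round, the beaten opponent is player 2 or 3 with probability tending to $4/5$. Therefore
\[
P(S_1=2\mid S_4\ge1)\to\frac45\cdot\frac23=\frac8{15},\qquad
P(S_1=2)\to\frac13\cdot\frac23+\frac23\cdot\frac49=\frac{14}{27}<\frac8{15}.
\]

\section{Extreme scores}\label{sec:extreme}
The law of a single score is explicit by \eqref{eq:record}, whereas the joint law involves counting schedules. Theorem \ref{th:main} reduces the two questions below to the laws of single scores.

\subsection{The winner}
The following criterion extends Huber's result to random schedules and unequal opponents.

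\begin{corollary}\label{cor:huber}
Under the assumptions of Theorem \ref{th:main}, let $M=\max_{j\ne1}S_j$ and
\[
\varepsilon=\min_{x\in\mathbb Z}\Bigl\{P(S_1<x)+\sum_{j\ne1}P(S_j\ge x)\Bigr\}.
\]
Then $\varepsilon^2/6\le P(S_1\le M)\le\varepsilon$. Thus, along any sequence of such tournaments, player 1 is the sole winner with probability tending to one if and only if $\varepsilon\to0$.
\end{corollary}

\begin{proof}
The upper bound is a union bound. Taking $x$ large shows that $\varepsilon\le1$, and we may assume $\varepsilon>0$. By NOD,
\begin{equation}\label{eq:max}
P(M<x)\le\exp\Bigl(-\sum_{j\ne1}P(S_j\ge x)\Bigr).
\end{equation}
Let $x$ be the least integer with $P(S_1\le x)\ge\varepsilon/2$. Then $P(S_1<x)<\varepsilon/2$, so the sum in \eqref{eq:max} exceeds $\varepsilon/2$. By \eqref{eq:cov},
\[
P(S_1\le M)\ge P(S_1\le x,\ M\ge x)\ge P(S_1\le x)P(M\ge x)\ge\frac\varepsilon2\bigl(1-e^{-\varepsilon/2}\bigr)\ge\frac{\varepsilon^2}6 .\qedhere
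\]
\end{proof}

As an example, take one pot and let $\bar p_i=\sum_{j\ne i}p_{ij}/(n-1)$. Suppose that, as $n\to\infty$, we have $\bar p_1\to\alpha$ and $\max_{j\ne1}\bar p_j\to\beta$ with $0<\beta<\alpha<1$. Suppose also that, for every $\beta'<\beta$, there are $n^{1-o(1)}$ players with $\bar p_j>\beta'$. Let $d/\log n\to\kappa\in(0,\infty)$, and put
\[
K(y)=y\log\frac y\beta+(1-y)\log\frac{1-y}{1-\beta}.
\]
If the games of player $j$ are revealed in random order, each conditional win probability is within $d/(n-1)$ of $\bar p_j$. Comparison with binomial variables shows that $S_1/d\to\alpha$ in probability and that $\sum_{j\ne1}P(S_j\ge yd)=n^{1-\kappa K(y)+o(1)}$ for $\beta<y<1$. Take $y$ close to $\alpha$, and use the union bound in one direction and \eqref{eq:max} in the other. The probability that player 1 is the sole winner tends to 1 if $\kappa K(\alpha)>1$, and to 0 if $\kappa K(\alpha)<1$. Thus $(\log n)/K(\alpha)$ games per player is a sharp threshold.

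\subsection{Poisson approximation}
Write $\dtv$ for the total variation distance between laws, and $\mathrm{Po}(\lambda)$ for the Poisson law with mean $\lambda$.

\begin{theorem}\label{th:poisson}
Under the assumptions of Theorem \ref{th:main}, suppose that $\delta\le p_{ij}\le1-\delta$ for all $i\ne j$, where $\delta>0$. For integers $x_1,\ldots,x_n$, let $I_i$ be the indicator of $\{S_i\ge x_i\}$. Put $\pi_i=EI_i$, $Z=\sum_iI_i$ and $\lambda=\sum_i\pi_i$, and let $I_1^*,\ldots,I_n^*$ be independent indicators with means $\pi_i$. Then
\[
\dtv\bigl((I_i)_{i=1}^n,(I_i^*)_{i=1}^n\bigr)\le C\sum_{i=1}^n\pi_i^{1+c},\qquad
\dtv\bigl(Z,\mathrm{Po}(\lambda)\bigr)\le C\max_i\pi_i^{c},
\]
where $c=\delta^2/32$ and $C$ depends only on $\delta$.
\end{theorem}

When all $x_i=x$, the event $\{Z<m\}$ says that the $m$th highest score is below $x$. So Theorem \ref{th:poisson} approximates the distributions of the top scores at every level that each single player is unlikely to reach. Unlike \cite{M22,M26}, it allows unequal strengths and incomplete schedules, but it does not allow ties.

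The proof needs a bound showing that a lucky draw alone seldom accounts for a rare score. Below, $C$ denotes constants that depend only on $\delta$.

\begin{lemma}\label{le:luck}
Under the assumptions of Theorem \ref{th:poisson}, let $\Pi_i=P(S_i\ge x_i\mid G)$. Then $E\Pi_i^2\le C\pi_i^{1+2c}$.
\end{lemma}

\begin{proof}
Drop the index $i$, and let $d$ be the total number of games of this player. By Lemma \ref{le:pb}, $S$ is distributed as a sum of $d$ independent indicators. Any such sum $Y$ satisfies $P(Y\ge\lfloor EY\rfloor)\ge1/2$, by a theorem of Jogdeo and Samuels \cite{JS}.

The claim is therefore trivial if $x\le ES$, and it is also trivial if $x>d$. If $x=d$, then $\pi\ge\delta^d$ and $\Pi\le(1-\delta)^d\le\delta^{2cd}\le\pi^{2c}$, which suffices. Assume from now on that $ES<x<d$.

Let $\Lambda(t)=\log Ee^{tS}$, and let $P_t$ have density $e^{tS-\Lambda(t)}$ with respect to $P$. Under $P_t$, the score is again distributed as a sum of $d$ independent indicators, so its variance is at most the expected number of losses. Given $G$, a game with win probability $p=1-q$ is lost under $P_t$ with probability $q/(q+pe^t)\le e^{-t}/\delta$. Hence
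\[
\Lambda''(t)\le de^{-t}/\delta .
\]
Choose $\tau>0$ with $\Lambda'(\tau)=x$, and set
\[
J=\tau x-\Lambda(\tau),\qquad\sigma^2=\Lambda''(\tau),\qquad y=d(1-e^{-\tau/2})^2/\delta .
\]
From $te^{-t/2}\le2(1-e^{-t/2})$ we obtain $J=\int_0^\tau t\Lambda''(t)\,dt\le2y$ and $\tau\sigma\le2\sqrt y$. The median bound and Chebyshev's inequality give $P_\tau(x\le S\le x+2\sigma)\ge1/4$. Changing back to $P$, we find
\begin{equation}\label{eq:lower}
\pi\ge\tfrac14e^{-J-4\sqrt y}\ge\tfrac14e^{-4y-2}.
\end{equation}

On the other hand, Markov's inequality gives $\Pi\le e^{-\tau x/2}\prod(q+pe^{\tau/2})$, where the product is over the $d$ scheduled games. Since $pq\ge\delta/2$,
\[
(q+pe^{\tau/2})^2=q+pe^\tau-pq(e^{\tau/2}-1)^2\le(q+pe^\tau)\Bigl(1-\frac\delta2(1-e^{-\tau/2})^2\Bigr).
\]
Thus $E\Pi^2\le e^{-J-\delta^2y/2}$. Using the two bounds in \eqref{eq:lower} in turn, we conclude that
\[
E\Pi^2\le4\pi e^{4\sqrt y-\delta^2y/2}\le C\pi e^{-\delta^2y/4}\le C\pi^{1+\delta^2/16}.\qedhere
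\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:poisson}]
We may assume $\lambda>0$. We first bound both distances in terms of $\lambda-\Var Z$.

By \eqref{eq:cov}, the conditional law of $(I_j)_{j\ne i}$ given $I_i=1$ is stochastically smaller than its unconditional law. So the indicators are negatively related in the sense of \cite{BHJ}, and Corollary 2.C.2 there gives
\begin{equation}\label{eq:bhj}
\dtv(Z,\mathrm{Po}(\lambda))\le\frac{1-e^{-\lambda}}{\lambda}\,(\lambda-\Var Z).
\end{equation}
Next, if $0<\pi_j<1$, let $\mu_0$ and $\mu_1$ be the laws of $(I_1,\ldots,I_{j-1})$ given $I_j=0$ and $I_j=1$. They are stochastically ordered by \eqref{eq:cov}, so their distance is at most the sum of the differences of their coordinate means. Replacing $I_j$ by an independent copy therefore changes the law of $(I_1,\ldots,I_j)$ by
\[
2\pi_j(1-\pi_j)\dtv(\mu_0,\mu_1)\le-2\sum_{i<j}\Cov(I_i,I_j)
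\]
in total variation. A constant $I_j$ needs no replacement. Doing this for $j=n,\ldots,2$ gives
\begin{equation}\label{eq:vector}
\dtv\bigl((I_i),(I_i^*)\bigr)\le-\sum_{i\ne j}\Cov(I_i,I_j)\le\lambda-\Var Z .
\end{equation}

To bound the variance from below, we use $\Var Z\ge E\Var(Z\mid G)$. Fix $G$. For each game $e$, let $\chi_e$ be its result standardized to have mean 0 and variance 1. Set $a_{ie}=E[I_i\chi_e\mid G]$ and $A_i=\sum_{e\ni i}a_{ie}^2$. Two players share at most one game. So $\Cov(I_i,I_j\mid G)$ equals $a_{ie}a_{je}$ if $e=\{i,j\}$ is a game, and it is zero otherwise. Since $2|a_{ie}a_{je}|\le a_{ie}^2+a_{je}^2$,
\begin{equation}\label{eq:var}
\lambda-\Var Z\le\sum_iE\bigl[\Pi_i^2+A_i\bigr].
\end{equation}

We estimate $A_i$ by the argument for the level-one inequality; see \cite[Section 5.4]{OD}. If $\Pi_i=0$, then $A_i=0$. Otherwise let $X=\sum_{e\ni i}a_{ie}\chi_e$, so that $E[X\mid G,I_i=1]=A_i/\Pi_i$. Each $\chi_e$ has range of length at most $\sqrt{2/\delta}$. Jensen's inequality and Hoeffding's lemma give
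\[
\Pi_ie^{tA_i/\Pi_i}\le E[e^{tX}\mid G]\le e^{t^2A_i/(4\delta)} .
\]
With $t=2\delta/\Pi_i$, this yields $A_i\le\delta^{-1}\Pi_i^2\log(1/\Pi_i)\le\delta^{-1}\Pi_i^{3/2}$. By \eqref{eq:var}, the Cauchy--Schwarz inequality and Lemma \ref{le:luck},
\[
\lambda-\Var Z\le C\sum_iE\Pi_i^{3/2}\le C\sum_i\bigl(\pi_i\,E\Pi_i^2\bigr)^{1/2}\le C\sum_i\pi_i^{1+c}.
\]
Substituting in \eqref{eq:bhj} and \eqref{eq:vector} proves both assertions.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACKPR} Adler, I., Cao, Y., Karp, R., Pek\"oz, E. A. and Ross, S. M. (2017). Random knockout tournaments. {\em Operat. Res.} {\bf 65}, 1589--1596.

\bibitem{BHJ} Barbour, A. D., Holst, L. and Janson, S. (1992). {\em Poisson Approximation}. Oxford University Press.

\bibitem{BSS} Block, H. W., Savits, T. H. and Shaked, M. (1985). A concept of negative dependence using stochastic ordering. {\em Statist. Prob. Lett.} {\bf 3}, 81--86.

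\bibitem{BBL} Borcea, J., Br\"and\'en, P. and Liggett, T. M. (2009). Negative dependence and the geometry of polynomials. {\em J. Amer. Math. Soc.} {\bf 22}, 521--567.

\bibitem{BT} Bradley, R. A. and Terry, M. E. (1952). Rank analysis of incomplete block designs. I. The method of paired comparisons. {\em Biometrika} {\bf 39}, 324--345.

\bibitem{BHVW} Br\"and\'en, P., Haglund, J., Visontai, M. and Wagner, D. G. (2011). Proof of the monotone column permanent conjecture. In {\em Notions of Positivity and the Geometry of Polynomials}, Birkh\"auser, Basel, 63--78.

\bibitem{CDL} Chetrite, R., Diel, R. and Lerasle, M. (2017). The number of potential winners in Bradley--Terry model in random environment. {\em Ann. Appl. Prob.} {\bf 27}, 1372--1394.

\bibitem{Efron} Efron, B. (1965). Increasing properties of P\'olya frequency functions. {\em Ann. Math. Statist.} {\bf 36}, 272--279.

\bibitem{Huber} Huber, P. J. (1963). A remark on a paper of Trawinski and David entitled: Selection of the best treatment in a paired-comparison experiment. {\em Ann. Math. Statist.} {\bf 34}, 92--94.

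\bibitem{JP} Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables, with applications. {\em Ann. Statist.} {\bf 11}, 286--295.

\bibitem{JS} Jogdeo, K. and Samuels, S. M. (1968). Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. {\em Ann. Math. Statist.} {\bf 39}, 1191--1195.

\bibitem{M22} Malinovsky, Y. (2022). On the distribution of winners' scores in a round-robin tournament. {\em Prob. Eng. Inf. Sci.} {\bf 36}, 1098--1102.

\bibitem{M26} Malinovsky, Y. (2026). Extreme score distributions in countable-outcome round-robin tournaments of equally strong players. arXiv:2601.15950.

\bibitem{MM} Malinovsky, Y. and Moon, J. W. (2021). On negative dependence inequalities and maximal scores in round-robin tournaments. arXiv:2104.01450.

\bibitem{MR} Malinovsky, Y. and Rinott, Y. (2023). On tournaments and negative dependence. {\em J. Appl. Prob.} {\bf 60}, 945--954.

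\bibitem{MW} McKay, B. D. and Wormald, N. C. (1990). Uniform generation of random regular graphs of moderate degree. {\em J. Algorithms} {\bf 11}, 52--67.

\bibitem{OD} O'Donnell, R. (2014). {\em Analysis of Boolean Functions}. Cambridge University Press.

\bibitem{Ross} Ross, S. M. (2022). Team's seasonal win probabilities. {\em Prob. Eng. Inf. Sci.} {\bf 36}, 988--998.

\bibitem{SZH} Su, Y., Zou, Z. and Hu, T. (2025). Negative dependence in knockout tournaments. arXiv:2505.01971.

\bibitem{TR} Tversky, A. and Russo, J. E. (1969). Substitutability and similarity in binary choices. {\em J. Math. Psych.} {\bf 6}, 1--12.

\bibitem{WS} Wessel, S. and Spieksma, F. (2026). Finding fair draws for incomplete round robin tournaments. arXiv:2607.17901.

\end{thebibliography}

\end{document}
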